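# A short proof of the oracle theorem for structure identification in panel data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grouping equal regression coefficients is a common way to handle heterogeneity in panel data. For panels with interactive effects, Ke, Li and Zhang (2016) find the groups by binary segmentation of sorted likelihood estimates. Their main theorem asserts exact recovery of the groups, equality of the final and oracle estimators, and asymptotic normality. This paper gives a short, self-contained proof of all three assertions in their model. The last needs a correction: the printed covariance matrix must be multiplied by the number $n$ of individuals. As in the original, there are finitely many separated groups of comparable size, fourth moments and the norm of the loading matrix are bounded, the information is nondegenerate, and the estimators are local maximisers. With $T$ time periods, the proof requires $n\to\infty$ and $n^2/T\to0$, and it allows ties in the splitting criterion. With one factor, the result is also proved for global maximisers.

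*Key words and phrases.* Binary segmentation, concavity, homogeneity, interactive effects, oracle property.

## 1. Introduction

Individuals in a panel may respond differently to a covariate and yet fall into a few homogeneous groups. Let $y_{it}$ be a scalar response and $X_{it}$ a $p$-dimensional covariate. Building on Bai and Li (2014), Ke, Li and Zhang (2016), henceforth KLZ, study the model

$$
y_{it}=\alpha_i+X_{it}^\top\beta_i+f_t^\top\boldsymbol\lambda_i+\varepsilon_{it},\qquad
X_{it}=\mu_i+\Gamma_if_t+\boldsymbol\epsilon_{it},
\tag{1.1}
$$

for $i=1,\dots,n$ and $t=1,\dots,T$. The latent factor $f_t$ has dimension $q$, and $p,q$ are fixed. All the variables $f_t,\varepsilon_{it},\boldsymbol\epsilon_{it}$ are independent and centred. Their laws do not depend on $t$, and their covariances are $I_q$, $\sigma_{1i}^2$ and $\sigma_{2i}^2I_p$. KLZ also take the errors to be identically distributed across individuals, which we use only to recover their covariance formula. Homogeneity means that

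$$
\beta_{ij}=\beta_{0,s}\quad\text{for }(i,j)\in A_s,\qquad s=1,\dots,\mathcal N+1,
\tag{1.2}
$$

for an unknown partition $\{A_s\}$ and unknown values $\beta_{0,1}<\dots<\beta_{0,\mathcal N+1}$.

KLZ estimate the coefficients freely, sort them, segment the sorted list and refit. Their Theorem 2 justifies this procedure. Its proof expands the splitting criterion in three separate ranges and is written out for two change points. It excludes ties and needs every initial error to be $o_P(1/n)$.

Sorting preliminary estimates also underlies the penalised method of Ke, Fan and Wu (2015). The approach of KLZ has been carried over to single index models by Lian, Qiao and Zhang (2017), to nonlinear panels by Wang and Su (2021), and to heavy-tailed errors by Xiao, Ke and Li (2021). Those papers change the model or the estimator. I know of no second proof of the KLZ theorem itself.

The present proof rests on two observations.

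1. At an optimal cut, the centred partial sums touch a multiple of a semicircle from below. Within a group they are nearly linear, so the touching point cannot lie there. This treats every cut and any number of groups at once, and it tolerates errors of small constant size.
2. The likelihood depends on the data through one sample covariance matrix. A single formula for its Hessian and a variance bound for quadratic forms handle both the initial and the oracle estimator.

The probabilistic tools are only Markov's inequality and Lyapunov's central limit theorem.

Several ingredients have predecessors. That the noiseless splitting criterion is optimised at a change point is classical; see Venkatraman (1992), Bai (1997) and Fryzlewicz (2014). Nishi (2026) uses concavity for a related population $K$-means problem. Lemma 1 below is a quantitative form of this fact, applied directly to the noisy sequence. Likelihood expansions in growing dimension follow the pattern of Portnoy (1988) and Fan and Peng (2004). Li, Cui and Lu (2020) use the reduced form of (1.1). The supplementary result on global maximisers uses the loss of James and Stein (1961) and identification through off-diagonal blocks, as in Anderson and Rubin (1956).

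Section 2 recalls the procedure, Section 3 states the results, and Section 4 discusses their scope. Section 5 contains the conditions and proofs.

## 2. Estimation procedure

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is its inner product, and $\|\cdot\|_{\rm op}$ is the operator norm. An index $0$ marks true values. Positive constants $c,C$ do not depend on $n,T$ and may change between occurrences.

Stack the blocks $(y_{it},X_{it}^\top)^\top$ into $Z_t\in\mathbb R^d$, where $d=n(p+1)$. Likewise stack $(\varepsilon_{it},\boldsymbol\epsilon_{it}^\top)^\top$ into $e_t$, and $(\boldsymbol\lambda_i,\Gamma_i^\top)^\top$ into the $d\times q$ matrix $H$. Put

$$
G=\operatorname{diag}_i\begin{pmatrix}1&-\beta_i^\top\\0&I_p\end{pmatrix},\qquad B=G^{-1}H.
$$

Then (1.1) gives

$$
Z_t-EZ_t=B^0f_t+G_0^{-1}e_t. \tag{2.1}
$$

We use the parameter $\vartheta=(\beta,\tau,B)$, where $\tau_{1i},\tau_{2i}>0$ have true values $\sigma_{1i}^2,\sigma_{2i}^2$. The model covariance of $Z_t$ is

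$$
V=BB^\top+W,\qquad
W=\operatorname{diag}_i\begin{pmatrix}\tau_{1i}+\tau_{2i}\|\beta_i\|^2&\tau_{2i}\beta_i^\top\\ \tau_{2i}\beta_i&\tau_{2i}I_p\end{pmatrix}.
\tag{2.2}
$$

Since $\det G=1$, the likelihood of KLZ is the Gaussian likelihood of the $Z_t$ with covariance $V$ and a free mean. Maximising over the mean leaves the problem of minimising

$$
\ell(\vartheta)=\log\det V+\langle V^{-1},\widehat V\rangle,\qquad
\widehat V=\frac1T\sum_t(Z_t-\bar Z)(Z_t-\bar Z)^\top .
$$

The data need not be Gaussian.

The theory in KLZ concerns a local maximiser near the truth; see their Lemma 1. To specify it, fix a small $r>0$. Let $U_r$ consist of those $\vartheta$ for which $\|(\beta,\tau,BO)-\vartheta^0\|\le r$ for some orthogonal matrix $O$.

*Step 1: Initial estimation.* Minimise $\ell$ over $U_r$, and call the resulting coefficient vector $\tilde\beta$.

*Step 2: Detection of homogeneity.* Sort the $np$ entries of $\tilde\beta$. For a segment $x_1\le\dots\le x_m$ of this list, let $\bar x_{(a,b]}$ be the mean of $x_{a+1},\dots,x_b$, and set

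$$
S(k)=\frac1{m-1}\Big\{\sum_{l\le k}(x_l-\bar x_{(0,k]})^2+\sum_{l>k}(x_l-\bar x_{(k,m]})^2\Big\}.
$$

Given a threshold $\delta$, leave the segment intact if $m=1$ or $S(m)\le\delta$. Otherwise cut it at any minimiser of $S(k)$ over $1\le k<m$, and repeat on both pieces. Starting from the whole list, this produces cuts $\hat k_{(1)}<\dots<\hat k_{(\hat{\mathcal N})}$ and groups $\hat A_1,\dots,\hat A_{\hat{\mathcal N}+1}$.

*Step 3: Final estimation.* Minimise $\ell$ over $U_r$ with $\beta$ constant on each $\hat A_s$. This gives $\hat\beta$, which may be defined arbitrarily if the constraint set is empty.

## 3. Asymptotic results

Let $\mathcal M_A$ be the space of coefficient vectors that are constant on each true group. The oracle estimator $\hat\beta^{\rm oracle}$ comes from Step 3 with the constraint $\beta\in\mathcal M_A$. Write $\beta_A=\Psi_A\beta$ for the vector of group averages, so that row $s$ of $\Psi_A$ has entries $|A_s|^{-1}\mathbf 1\{(i,j)\in A_s\}$. Put

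$$
k^0_{(s)}=|A_1|+\dots+|A_s|,\qquad
\omega_i=\frac{\sigma_{2i}^2}{\sigma_{1i}^2},\qquad
w_s=\sum_{(i,j)\in A_s}\omega_i .
$$

To state the covariance formula of KLZ, let $\theta$ collect the $(\alpha_i,\beta_i,\mu_i)$, and let $\Omega\theta=\beta$. Let $\mathcal X_t$ be the matrix for which $\mathcal X_t\theta$ has $i$th block $(\alpha_i+X_{it}^\top\beta_i,\mu_i^\top)^\top$. Their matrix, with its limit of time averages written as an expectation, is

$$
\Sigma_A=\Psi_A\Omega\,\{E(\mathcal X_t^\top\Lambda\mathcal X_t)\}^{-1}\Omega^\top\Psi_A^\top,
\qquad
\Lambda=\{H^0H^{0\top}+\operatorname{cov}(e_t)\}^{-1}.
$$

**Theorem 1 (Correct fitting).** *Assume Conditions 1–3 in Section 5.1, and let $r$ be fixed and sufficiently small.*

*(i) With probability tending to one, the unrestricted and oracle likelihoods each have exactly one local maximiser in the interior of $U_r$, up to rotation of $B$. These give $\tilde\beta$ and $\hat\beta^{\rm oracle}$, and for all $s$,*

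$$
\hat{\mathcal N}=\mathcal N,\qquad \hat k_{(s)}=k^0_{(s)},\qquad \hat A_s=A_s,\qquad \hat\beta=\hat\beta^{\rm oracle}.
$$

*(ii) The oracle estimator satisfies*

$$
\sqrt T\,\operatorname{diag}_s(w_s)^{1/2}\big(\hat\beta_A^{\rm oracle}-\beta_A^0\big)\xrightarrow{D}N(0,I_{\mathcal N+1}).
$$

*(iii) The matrix $\Sigma_A$ satisfies*

$$
\Sigma_A=\operatorname{diag}_s\Big(|A_s|^{-2}\sum_{(i,j)\in A_s}\omega_i^{-1}\Big)+O(n^{-3/2}). \tag{3.1}
$$

*If $\omega_i$ is constant within each group, as it is under the identically distributed errors of KLZ, then*

$$
\sqrt{nT}\,(n\Sigma_A)^{-1/2}\big(\hat\beta_A^{\rm oracle}-\beta_A^0\big)\xrightarrow{D}N(0,I_{\mathcal N+1}). \tag{3.2}
$$

**Remark.** Part (i) and (3.2) are Theorem 2 of KLZ, except that they print $\Sigma_A$ in place of $n\Sigma_A$. The printed normalisation is false. Indeed, $\Sigma_A$ has order $1/n$, and the printed statistic is $\sqrt n$ times the one in (3.2), so it diverges. The rate $(nT)^{-1/2}$ that they announce is correct. If the ratios $\omega_i$ vary within a group, (ii) should be used. By the Cauchy–Schwarz inequality, the leading term in (3.1) then exceeds $1/w_s$.

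The next result removes the localisation when $q=1$. As Section 5.1 explains, this is the only case in which the information condition of KLZ can hold as printed. Theorem 1 does not depend on it.

**Theorem 2 (Global maximisers).** *Assume Conditions 1–3 and $q=1$. For every fixed $r>0$, with probability tending to one, every $\vartheta$ with $\ell(\vartheta)\le\ell(\vartheta^0)$ lies in $U_r$. Hence Theorem 1 also holds when the estimators are defined by global maximisation.*

## 4. Discussion

The bound on the loading matrix is inherited from Condition 2(iii) of KLZ. It excludes pervasive factors, in their theorem and in this one. Likewise, both theorems treat a deterministic threshold $\delta$, not one selected by BIC. For $q\ge2$, nothing is claimed about maximisers outside $U_r$. Lemma 1 makes no use of the model, so it applies to any preliminary estimator that meets its error bound.

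## 5. Technical conditions and proofs

### 5.1. Technical conditions

Write $P=V^{-1}$. Dots denote derivatives at $\vartheta^0$, so that $\dot V[u]$ is the derivative of $V$ in the direction $u=(u_\beta,u_\tau,u_B)$. Define

$$
\mathcal I(u,v)=-\langle\dot P[u],\dot V[v]\rangle=\operatorname{tr}\big(V_0^{-1}\dot V[u]V_0^{-1}\dot V[v]\big),
\qquad
\mathcal L=\{u:B^{0\top}u_B\text{ is symmetric}\}.
$$

Thus $\mathcal I/2$ is the Gaussian Fisher information, and $\mathcal L$ consists of the directions orthogonal to rotations of $B^0$.

**Condition 1.** $\mathcal I(u,u)\ge c\|u\|^2$ for all $u\in\mathcal L$.

**Condition 2.** The fourth moments of $f_t,\varepsilon_{it},\boldsymbol\epsilon_{it}$ are at most $C$. Also $\|H^0\|_{\rm op}\le C$ and $\sigma_{1i}^2,\sigma_{2i}^2\in[c,C]$.

**Condition 3.**

(i) $\mathcal N$ is fixed, and $|A_s|\ge\rho np$ for a constant $\rho>0$.

(ii) The values $\beta_{0,s}$ are bounded, and their gaps are at least a constant $\mathcal J>0$.

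(iii) $n\to\infty$, $n^2/T\to0$, $\delta\to0$ and $n\delta\to\infty$.

In particular, $G_0$ and $G_0^{-1}$ have bounded operator norms, $\|B^0\|\le C$, and the eigenvalues of $W_0$ and $V_0$ lie in $[c,C]$. Condition 1 is therefore equivalent to $\|\dot V[u]\|\ge c\|u\|$ on $\mathcal L$.

These conditions follow from those of KLZ when, as in their notation, an individual's parameters do not change with $n$.

* Condition 3 is their Condition 3, with group sizes of order $np$ as they specify. The exclusion of ties is dropped, and $n\log n=o(\sqrt T)$ is weakened.
* Their Conditions 2(i) and 2(iii) give the moment bounds and place the eigenvalues of $H^0H^{0\top}+\operatorname{cov}(e_t)$ in $[c,C]$. This yields the upper bounds in Condition 2. Since $H^0$ has rank at most $q$, at most $q$ of the positive error variances can lie below $c$, which yields the lower bound.
* Their Condition 1(ii), a nonsingular information matrix in all parameters, makes $\dot V$ injective. For $q\ge2$ this is impossible because of rotations, which is why Condition 1 is restricted to $\mathcal L$. For $q=1$, injectivity at one sample size $n_0$ gives Condition 1 for all $n\ge n_0$, as follows. Split $B^0$ and $u_B$ into parts $B_1^0,B_2^0$ and $v_1,v_2$, for the first $n_0$ individuals and the rest. Injectivity gives $B_1^0\ne0$ and shows that the upper left block of $\dot V[u]$ controls $\|v_1\|$. The lower left block $v_2B_1^{0\top}+B_2^0v_1^\top$ then controls $\|v_2\|$. Finally, $\dot W[u]=\dot V[u]-u_BB^{0\top}-B^0u_B^\top$ controls $\|(u_\beta,u_\tau)\|$ by (2.2).

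The proofs also allow the parameters to vary with $n$, provided Conditions 1–3 hold with uniform constants.

### 5.2. Proofs of the main results

Put $\Delta=\widehat V-V_0$. The three lemmas used here are stated and proved in Section 5.3.

**Proof of Theorem 1.** If an orthogonal $O$ minimises $\|BO-B^0\|$, its first-order condition says that $B^{0\top}BO$ is symmetric. Every point of $U_r$ can thus be rotated, without changing $\beta$ or $\ell$, to a point $\vartheta^0+h$ with $h\in\mathcal L$ and $\|h\|\le r$. So Lemma 3 describes the initial estimator when $\mathcal K=\mathcal L$, and the oracle estimator when $\mathcal K=\{h\in\mathcal L:h_\beta\in\mathcal M_A\}$.

*Part (i).* The strict convexity in Lemma 3 and the rate in Lemma 3(a) give the claim about local maximisers. They also give $\|\tilde\beta-\beta^0\|=o_P(1)$. Since $\delta\to0$ and $n\delta\to\infty$, Lemma 1 applies with probability tending to one. Step 2 then returns the true partition, and Step 3 is the oracle problem.

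*Part (ii).* Let $\vartheta^0+\hat h$ be the oracle estimator. Fix a unit vector $a\in\mathbb R^{\mathcal N+1}$, and set $b_{ij}=a_s/\sqrt{w_s}$ for $(i,j)\in A_s$. Then

$$
\max_i\|b_i\|=O(n^{-1/2}),\qquad \sum_i\omega_i\|b_i\|^2=1. \tag{5.1}
$$

We use the likelihood equation in the direction $u=(b,0,0)$. Here $\|u\|=O(1)$, and $\dot V[u]=\dot W[u]$ is block diagonal with operator norm $O(n^{-1/2})$. Write

$$
-\dot P[u]=V_0^{-1}\dot W[u]V_0^{-1}=Q+R,\qquad Q=W_0^{-1}\dot W[u]W_0^{-1}.
$$

Both $B^0$ and $V_0^{-1}-W_0^{-1}=-V_0^{-1}B^0B^{0\top}W_0^{-1}$ have bounded Frobenius norm. Hence

$$
\|R\|+\|QB^0\|=O(n^{-1/2}). \tag{5.2}
$$

Since $\dot V[h]=\dot W[h]+h_BB^{0\top}+B^0h_B^\top$, Lemma 3(b) reads

$$
\langle Q,\dot W[\hat h]-\Delta\rangle
=\langle R,\Delta\rangle-\langle R,\dot V[\hat h]\rangle-2\langle QB^0,\hat h_B\rangle+o_P(T^{-1/2}).
$$

By (5.2), Lemma 2 and Lemma 3(c), each of the three inner products on the right is $O_P((nT)^{-1/2})$. Therefore

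$$
\langle Q,\dot W[\hat h]\rangle=\langle Q,\Delta\rangle+o_P(T^{-1/2}). \tag{5.3}
$$

It remains to evaluate the two sides. For a vector $z$ with blocks $(y_i,x_i^\top)^\top$,

$$
z^\top W^{-1}z=\sum_i\Big\{\frac{(y_i-\beta_i^\top x_i)^2}{\tau_{1i}}+\frac{\|x_i\|^2}{\tau_{2i}}\Big\}.
$$

As $-Q$ is the derivative of $W^{-1}$ in the direction $u$,

$$
z^\top Qz=2\sum_i\sigma_{1i}^{-2}(y_i-\beta_i^{0\top}x_i)\,b_i^\top x_i. \tag{5.4}
$$

Taking expectations for a centred $z$ with covariance $W$ gives $\langle Q,W\rangle=2\sum_i\sigma_{1i}^{-2}\tau_{2i}\,b_i^\top(\beta_i-\beta_i^0)$. Differentiating at $\vartheta^0$,

$$
\langle Q,\dot W[\hat h]\rangle
=2\sum_i\omega_ib_i^\top(\hat\beta_i^{\rm oracle}-\beta_i^0)
=2\sum_sa_s\sqrt{w_s}\,(\hat\beta^{\rm oracle}_{A,s}-\beta_{0,s}).
$$

Next expand $\langle Q,\Delta\rangle$ using (2.1). Each term involving $f_t$ contains the factor $QB^0$, so it is $O_P((nT)^{-1/2})$ by (5.2) and Lemma 2. By (5.4) with $z=G_0^{-1}(e_t-\bar e)$, the remaining term is

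$$
2\sum_i\sigma_{1i}^{-2}\Big\{\frac1T\sum_t\varepsilon_{it}\,b_i^\top\boldsymbol\epsilon_{it}-\bar\varepsilon_i\,b_i^\top\bar{\boldsymbol\epsilon}_i\Big\}.
$$

The products of time averages are independent and centred, and their weighted sum has variance $O(T^{-2})$. Thus (5.3) becomes

$$
\sqrt T\sum_sa_s\sqrt{w_s}\,(\hat\beta^{\rm oracle}_{A,s}-\beta_{0,s})
=\sum_{i,t}\frac{\varepsilon_{it}\,b_i^\top\boldsymbol\epsilon_{it}}{\sqrt T\,\sigma_{1i}^2}+o_P(1).
$$

The summands on the right are independent and centred. By (5.1), their variances add to $1$ and their fourth moments add to $O(1/(nT))$. Lyapunov's theorem and the Cramér–Wold device prove (ii).

*Part (iii).* The $\beta$ block of $\{E(\mathcal X_t^\top\Lambda\mathcal X_t)\}^{-1}$ is $\Phi^{-1}$, where the Schur complement $\Phi$ is given by

$$
\beta^\top\Phi\beta=\min_{\alpha,\mu}E\{(\mathcal X_t\theta)^\top\Lambda\mathcal X_t\theta\}
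=\langle\Lambda,\operatorname{cov}(\mathcal X_t\theta)\rangle\ge c\|\beta\|^2 .
$$

Its $p\times p$ blocks are $\Phi_{ik}=\Lambda_{ik}\operatorname{cov}(X_{it},X_{kt})$, where $\Lambda_{ik}$ is the entry of $\Lambda$ at the coordinates $y_i,y_k$.

Let $\gamma_i$ be the norm of the $i$th block of $H^0$, so that $\sum_i\gamma_i^2\le C$. The Woodbury formula and (1.1) give, respectively,

$$
\Lambda_{ik}=\mathbf 1\{i=k\}\sigma_{1i}^{-2}+O(\gamma_i\gamma_k),\qquad
\operatorname{cov}(X_{it},X_{kt})=\mathbf 1\{i=k\}\sigma_{2i}^2I_p+O(\gamma_i\gamma_k).
$$

With $\Phi_*=\operatorname{diag}_i(\omega_iI_p)$, the absolute values of the entries of $\Phi-\Phi_*$ therefore sum to $O(\sum_i\gamma_i^2+\sum_{i,k}\gamma_i^2\gamma_k^2)=O(1)$. The entries of $\Phi_*^{-1}\Psi_A^\top$ are $O(1/n)$, and $\|\Psi_A\Phi^{-1}\|=O(n^{-1/2})$. Hence

$$
\Sigma_A-\Psi_A\Phi_*^{-1}\Psi_A^\top=\Psi_A\Phi^{-1}(\Phi_*-\Phi)\Phi_*^{-1}\Psi_A^\top=O(n^{-3/2}),
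$$

which is (3.1). If $\omega_i$ is constant within groups, the leading term is $\operatorname{diag}_s(1/w_s)$. Since each $w_s$ has order $n$, (3.2) follows from (ii). ∎

**Proof of Theorem 2.** By Lemma 2, we may work on an event where $\|\Delta\|$ is bounded by a deterministic sequence tending to zero. All $o(1)$ terms below are in norm, and are uniform over this event and over $\vartheta$ with $\ell(\vartheta)\le\ell(\vartheta^0)$.

If $\nu_k$ are the eigenvalues of $\widehat V^{1/2}V^{-1}\widehat V^{1/2}$, then

$$
\ell(\vartheta)-\log\det\widehat V-d=\sum_k(\nu_k-1-\log\nu_k).
$$

At $\vartheta^0$ this sum of nonnegative terms is $O(\|\Delta\|^2)$, so at $\vartheta$ it is $o(1)$. Hence $\sum_k(\nu_k^{-1}-1)^2=o(1)$ and $V-V_0=o(1)$. In particular the vector $B$ is bounded, because $BB^\top\le V$.

Let $\mathcal W$ be the space of symmetric block diagonal matrices in which each block has a multiple of $I_p$ in its lower right corner. By (2.2), it contains every $W$ and is the range of $\dot W$. Since $q=1$, Condition 1 covers all directions and gives

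$$
\operatorname{dist}(vB^{0\top}+B^0v^\top,\mathcal W)\ge c\|v\|\qquad\text{for all }v\in\mathbb R^d. \tag{5.5}
$$

Define the mass of a set of individuals as the sum of their squared entries in $B^0$. Taking $v$ to be the coordinate vector of $y_i$ in (5.5) shows that the individuals other than $i$ have mass at least $c^2/2$. So a minimal set of mass at least $c^2/4$ has a complement of mass at least $c^2/4$. Write $B=B_1+B_2$ and $B^0=B_1^0+B_2^0$ for the parts supported on these two sets.

The off-diagonal block of $V-V_0$ gives $B_1B_2^\top=B_1^0B_2^{0\top}+o(1)$. All four vectors therefore have norms bounded above and away from zero. Multiplying by $B_2/\|B_2\|^2$ and substituting back gives

$$
B_1=\kappa B_1^0+o(1),\qquad B_2=\kappa^{-1}B_2^0+o(1),
$$

with $\kappa$ and $\kappa^{-1}$ bounded. The diagonal blocks now show that $(\kappa^2-1)B_j^0B_j^{0\top}$ is within $o(1)$ of $\mathcal W$ for $j=1,2$. For $v=(\kappa^2-1)(B_1^0-B_2^0)$,

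$$
vB^{0\top}+B^0v^\top=2(\kappa^2-1)(B_1^0B_1^{0\top}-B_2^0B_2^{0\top}),
$$

so (5.5) forces $\kappa^2=1+o(1)$. Thus $B=\pm B^0+o(1)$ and $W=W_0+o(1)$. Reading off $\tau_{2i}$, $\beta_i$ and $\tau_{1i}$ in turn from (2.2) gives $(\beta,\tau)=(\beta^0,\tau^0)+o(1)$. Hence $\vartheta\in U_r$ for large $n$. The last assertion follows because $\vartheta^0$ is feasible in both the unrestricted and the oracle problem. ∎

### 5.3. Proofs of the technical lemmas

**Lemma 1.** *Suppose that $|A_s|\ge\rho np\ge2$ for all $s$, and that the gaps between the group values are at least $\mathcal J$. Let $\tilde\beta$ be any vector, and put $\eta=\|\tilde\beta-\beta^0\|$. If*

$$
\eta<\frac{\rho^2\mathcal J}4\qquad\text{and}\qquad \frac{2\eta^2}{\rho np}\le\delta<\frac{\rho^2\mathcal J^2}4,
$$

*then Step 2 returns the true partition, however ties are broken.*

**Proof.** Every entry is within $\eta<\mathcal J/4$ of its true value. So the sorted list contains the groups one after another, separated by more than $\mathcal J/2$. By induction, it suffices to consider a segment $x_1,\dots,x_m$ made of whole groups. We show that it is left intact if it is one group, and is otherwise cut between two groups.

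For one group, $S(m)\le\eta^2/(m-1)\le\delta$, as required.

For several groups, put

$$
F(k)=\sum_{l\le k}(\bar x_{(0,m]}-x_l),\qquad g(k)=\sqrt{k(m-k)}.
$$

For $0<k<m$, direct calculation and the analysis of variance identity give

$$
\frac{F(k)}{g(k)}=\frac{g(k)}m\big(\bar x_{(k,m]}-\bar x_{(0,k]}\big)\ge0,\qquad
S(m)-S(k)=\frac m{m-1}\Big(\frac{F(k)}{g(k)}\Big)^2.
$$

Let $\lambda$ be the maximum of $F/g$. At a boundary between groups $g\ge\rho m$, so $\lambda\ge\rho\mathcal J/2$. Hence $S(m)\ge\lambda^2>\delta$, and a cut is made at some $k$ with $F(k)=\lambda g(k)$. Also $F\le\lambda g$ on $\{0,\dots,m\}$.

Suppose that $a<k<b$, where one group occupies the positions $(a,b]$. For a function $\varphi$, consider its drop in slope at $k$,

$$
\mathsf D\varphi=\frac{\varphi(k)-\varphi(a)}{k-a}-\frac{\varphi(b)-\varphi(k)}{b-k}.
$$

Since $F-\lambda g$ is maximal at $k$, we have $\mathsf DF\ge\lambda\,\mathsf Dg$. The semicircle satisfies $g''=-(1+g'^2)/g\le-2/m$, so $g(x)+x^2/m$ is concave on $[0,m]$. This gives $\mathsf Dg\ge(b-a)/m\ge\rho$. Therefore

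$$
2\eta\ \ge\ \bar x_{(k,b]}-\bar x_{(a,k]}\ =\ \mathsf DF\ \ge\ \lambda\rho\ \ge\ \rho^2\mathcal J/2,
$$

contrary to the hypothesis. ∎

**Lemma 2.** *Assume Conditions 2 and 3. Let $\Xi$ be the sample covariance matrix of $\xi_t=(f_t^\top,e_t^\top)^\top$, with divisor $T$, minus $\operatorname{cov}(\xi_t)$. For deterministic matrices $M$ of the appropriate size,*

$$
E\langle M,\Xi\rangle^2\le C\|M\|^2/T,\qquad E\langle M,\Delta\rangle^2\le C\|M\|^2/T.
$$

*In particular, $\|\Delta\|=O_P(n/\sqrt T)=o_P(1)$.*

**Proof.** We may take $M$ symmetric. Stack all the $\xi_t$ into a vector $\zeta$. It consists of independent centred blocks $\zeta_j$ with bounded dimensions and fourth moments. Up to an additive constant, $\langle M,\Xi\rangle=\zeta^\top M'\zeta$, where

$$
M'=T^{-1}(I_T-T^{-1}\mathbf 1\mathbf 1^\top)\otimes M,\qquad \|M'\|^2\le\|M\|^2/T.
$$

The terms $\zeta_j^\top M'_{jk}\zeta_k$, $j\le k$, are pairwise uncorrelated, so the variance is at most $C\|M'\|^2$. The squared mean is at most $Cn\|M\|^2/T^2$, because $E\Xi=-\operatorname{cov}(\xi_t)/T$. This proves the first bound.

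By (2.1), $\Delta=(B^0,G_0^{-1})\,\Xi\,(B^0,G_0^{-1})^\top$, and the outer factors have bounded operator norm. This proves the second bound. Summing it over the $d^2$ entries of $\Delta$ gives the last claim. ∎

**Lemma 3.** *Assume Conditions 1–3. Let $r$ be fixed and sufficiently small, and let $\mathcal K$ be a deterministic subspace of $\mathcal L$. With probability tending to one, $h\mapsto\ell(\vartheta^0+h)$ is strictly convex on $\{h\in\mathcal K:\|h\|\le r\}$. Its minimiser $\hat h$ on this set satisfies:*

*(a) $\|\hat h\|=O_P(\sqrt{n/T})$;*

*(b) $\langle\dot P[u],\dot V[\hat h]-\Delta\rangle=o_P(T^{-1/2})$ for deterministic $u\in\mathcal K$ with $\|u\|=O(1)$;*

*(c) $\phi(\hat h)=O_P(\|\phi\|T^{-1/2})$ for deterministic linear functionals $\phi$.*

*Here $u$ and $\phi$ may depend on $n$ and $T$.*

**Proof.** For small $r$, the first three derivatives of $V$ and $P$ are bounded on $\|\vartheta-\vartheta^0\|\le r$, uniformly in $n$, as multilinear maps from the Euclidean to the Frobenius norm. For $BB^\top$ this holds because $\|B\|\le C$. For $W$ it holds because block $i$ is a fixed polynomial in the bounded parameters of individual $i$ alone. Consequently $V\ge cI_d$ on the ball when $r$ is small, and the variances stay positive. The claim for $P$ then follows from $DP[u]=-P\,DV[u]\,P$, the product rule and $\|XY\|\le\|X\|_{\rm op}\|Y\|$.

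The gradient of $\ell$ is $D\ell[u]=\langle DP[u],\widehat V-V\rangle$. Differentiating again, at $\vartheta^0+h$ and on the event $\|\Delta\|\le1$, we obtain

$$
\begin{aligned}
D^2\ell[u,v]&=-\langle DP[u],DV[v]\rangle+\langle D^2P[u,v],\widehat V-V\rangle\\
&=\mathcal I(u,v)+\langle\ddot P[u,v],\Delta\rangle+O(\|h\|\,\|u\|\,\|v\|).
\end{aligned}
\tag{5.6}
$$

By Condition 1, $D^2\ell[u,u]\ge(c-C\|\Delta\|-Cr)\|u\|^2$ for $u\in\mathcal K$. For small $r$, Lemma 2 makes this at least $c\|u\|^2/2$ throughout the ball, with probability tending to one.

Now fix a deterministic $u\in\mathcal K$ with $\|u\|=O(1)$. Summing the bound of Lemma 2 over an orthonormal basis of $\mathcal K$, which has $O(n)$ elements, gives

$$
\sup_{v\in\mathcal K,\ \|v\|\le1}\Big\{|\langle\dot P[v],\Delta\rangle|+|\langle\ddot P[u,v],\Delta\rangle|\Big\}=O_P(\sqrt{n/T}). \tag{5.7}
$$

Part (a) follows from (5.7) and

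$$
0\ge\ell(\vartheta^0+\hat h)-\ell(\vartheta^0)\ge\langle\dot P[\hat h],\Delta\rangle+c\|\hat h\|^2/4.
$$

In particular, with probability tending to one, $\hat h$ is interior and $D\ell[u]$ vanishes at $\vartheta^0+\hat h$. Integrating (5.6) along the segment from $0$ to $\hat h$ yields

$$
0=\langle\dot P[u],\Delta\rangle+\mathcal I(u,\hat h)+\langle\ddot P[u,\hat h],\Delta\rangle+O(\|\hat h\|^2).
$$

By (a) and (5.7), the last two terms are $O_P(n/T)$, which is $o_P(T^{-1/2})$ since $n^2/T\to0$. This is (b).

For (c), scale $\phi$ to have norm one. By Condition 1, there is a deterministic $u\in\mathcal K$ with $\|u\|\le C$ and $\mathcal I(u,\cdot)=\phi$ on $\mathcal K$. Then (b) and Lemma 2 give

$$
\phi(\hat h)=-\langle\dot P[u],\Delta\rangle+o_P(T^{-1/2})=O_P(T^{-1/2}).\qquad∎
$$

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **5** 111–150.

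Bai, J. (1997). Estimating multiple breaks one at a time. *Econometric Theory* **13** 315–352.

Bai, J. and Li, K. (2014). Theory and methods of panel data models with interactive effects. *Ann. Statist.* **42** 142–170.

Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* **32** 928–961.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *Ann. Statist.* **42** 2243–2281.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* **1** 361–379.

Ke, Y., Li, J. and Zhang, W. (2016). Structure identification in panel data analysis. *Ann. Statist.* **44** 1193–1233.

Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. *J. Amer. Statist. Assoc.* **110** 175–194.

Li, K., Cui, G. and Lu, L. (2020). Efficient estimation of heterogeneous coefficients in panel data models with common shocks. *J. Econometrics* **216** 327–353.

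Lian, H., Qiao, X. and Zhang, W. (2017). Homogeneity pursuit in single index models based panel data analysis. arXiv:1706.00857.

Nishi, M. (2026). Post-clustering heterogeneity pursuit in panel data: A projection approach. arXiv:2612.28562.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16** 356–366.

Venkatraman, E. S. (1992). *Consistency Results in Multiple Change-Point Problems.* Ph.D. thesis, Stanford Univ.

Wang, W. and Su, L. (2021). Identifying latent group structures in nonlinear panels. *J. Econometrics* **220** 272–295.

Xiao, D., Ke, Y. and Li, R. (2021). Homogeneity structure learning in large-scale panel data with heavy-tailed errors. *J. Mach. Learn. Res.* **22**.
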